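# How Much Landscape Expansion Does Block Coordinate Descent Need? A Phase Transition at Half the Width for Frozen Gaussian ReLU Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

Block coordinate descent (BCD) trains one block of a network while the other layers are frozen. Landscape expansion adds low-rank corrections to those layers, and rank one is known to suffice for fitting a single sample. We ask for the total rank $R$ needed to fit *every* dataset. We study $L$ frozen, bias-free Gaussian ReLU layers of width $d$ with $m\le d$ outputs. The active block may produce any nonnegative features, and the labels lie in a fixed open half-space. We show that only the placement of the corrections matters: rank one does whatever a higher rank can. With high probability for large $d$, we then find a phase transition. If $m/d$ stays below $1/2$, then $R\le1$. If $m/d=1/2+\varepsilon$, then $R$ has order $L\varepsilon^{2/3}$, up to a factor $\log^{5/3}(1/\varepsilon)$ and an additive constant. If $m=d$, then $R=2L/3+O(\sqrt L)$. These results concern the attainable loss, not the training dynamics.

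## 1 Introduction

Memory is a main obstacle to finetuning large models. BCD lowers the memory cost by storing optimizer states for one active block at a time [1]. The price is that the active block reaches the loss only through frozen layers, so its sub-problem may contain no good solution.

Luo et al. [2] identify this problem and propose BREAD, which attaches a low-rank *expansion* to the inactive layers. Their Proposition 4.1 motivates the design: for one sample, a rank-one expansion of the output layer recovers the optimum. A training problem has many samples, however, and they all share the same expansion. This leaves two questions:

- Must the rank grow with the number of samples?
- Must every frozen layer be expanded, or can a high rank in a few layers replace a low rank in many?

We answer both for the deep ReLU model of [2, Section D.3], with square Gaussian frozen weights and an active block that can produce any nonnegative features. Our contributions are as follows:

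- **Placement Matters, Rank Does Not:** A set of layers can restore the landscape exactly when each stretch left frozen has an input that keeps $m$ neurons active in all its layers. In that case, rank one on these layers and on the head fits any number of labels from an open half-space. Otherwise, even full retraining of the same layers fails on almost every large dataset.
- **A Phase Transition with Exponent 2/3:** For large $d$, one rank-one correction suffices below half the width. At $m=(1/2+\varepsilon)d$, the longest stretch that can stay frozen has length $\varepsilon^{-2/3}$, up to a logarithmic factor.
- **Exact Constants Near Full Width:** For large $d$, half of the layers must be expanded when $m/d$ is fixed in $[0.99,1)$. The fraction jumps to two thirds at $m=d$.

Section A discusses earlier work, and Sections B–E contain the proofs.

## 2 Preliminaries on the BCD Sub-problem

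**Frozen layers.** Let $1\le m\le d$ and $\sigma(x)=\max(x,0)$. The matrices $W_1,\dots,W_L\in\mathbb R^{d\times d}$ and $W_{\rm out}\in\mathbb R^{m\times d}$ have independent $N(0,1)$ entries. By homogeneity, the variance plays no role. With expansions $\Delta=(\Delta_1,\dots,\Delta_L,\Delta_{\rm out})$, the layers deeper than the active block compute

$$G_\Delta(z)=(W_{\rm out}+\Delta_{\rm out})\,\sigma\big((W_L+\Delta_L)\cdots\sigma((W_1+\Delta_1)z)\big).$$

**Active block.** The active block may assign any feature $z_i\in\mathbb R^d_+$ to sample $i$. A ReLU layer with linearly independent inputs has this ability. Our lower bounds also hold for any weaker block with nonnegative outputs. The expanded sub-problem is

$$\min_{z_1,\dots,z_n\in\mathbb R_+^d,\ \Delta}\ \sum_{i=1}^n\|G_\Delta(z_i)-y_i\|^2. \tag{1}$$

Labels satisfy $\langle\mathbf 1,y_i\rangle>0$. This covers one-hot vectors, probability vectors and, after a shift, logits.

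**Required rank.** Let $R$ be the smallest integer such that, for every finite set of labels, (1) attains zero with $\operatorname{rank}\Delta_{\rm out}+\sum_\ell\operatorname{rank}\Delta_\ell\le R$.

**Notation.** The letters $c,C$ denote positive universal constants that may change between occurrences. Subscripted constants are fixed. The vectors $g,h,h'\in\mathbb R^d$ and the matrix $W\in\mathbb R^{d\times d}$ are independent and standard Gaussian.

## 3 Limitations of BCD Behind Frozen Layers

A *stretch* is a set of consecutive hidden layers. Call it **open** if some input in $\mathbb R^d_+$, passed through its unmodified layers, gives at least $m$ positive preactivations in each of them. Otherwise call it **closed**.

**Limitation I: A closed stretch cannot be repaired from outside.**

**Proposition 3.1.** *Let $n>(L+1)d^2$. For Lebesgue-almost every $(y_1,\dots,y_n)$, the infimum of (1) is positive when $\Delta$ ranges over all expansions, of any rank, that vanish on some closed stretch.*

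**Limitation II: Long stretches are closed.** A typical input activates about half of each layer. The active block can search for exceptional inputs, but this works only for a limited number of layers.

**Theorem 3.2.** *There is a universal $\varepsilon_0>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$, $d\ge C\varepsilon^{-5}$ and $m\ge(1/2+\varepsilon)d$. A given stretch of at least $C\varepsilon^{-2/3}\log^{5/3}(1/\varepsilon)$ layers is closed with probability at least $1-e^{-c\varepsilon^5d}$.*

## 4 Sparse Rank-One Expansion and Its Analysis

### 4.1 Motivations: Closed Stretches Are the Only Obstruction

**Proposition 4.1.** *Almost surely, the following holds for every $\mathcal S\subseteq\{1,\dots,L\}$ that meets all closed stretches. There are expansions of rank at most one on the layers in $\mathcal S$, independent of the labels, such that for every finite set of labels some $\Delta_{\rm out}$ of rank at most one brings the value of (1) to zero.*

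Let $s$ be the smallest size of such a set $\mathcal S$. Propositions 3.1 and 4.1 give, almost surely,

$$s\le R\le s+1. \tag{2}$$

### 4.2 The Sparse Expansion

The construction expands every $(k+1)$-th layer and leaves $k$ frozen layers in between. Each expansion steers one reference trajectory to an input that opens the next stretch. The next theorem shows that $k$ can nearly reach the limit set by Theorem 3.2.

**Theorem 4.2.** *Let $0<\varepsilon\le\varepsilon_0$, $d\ge C\varepsilon^{-5}$ and $m\le(1/2+\varepsilon)d$. A given stretch of at most $c\varepsilon^{-2/3}$ layers is open with probability at least $1-e^{-c\varepsilon^5d}$.*

**Intuition for the exponent.** Informally, about $e^{d/k}$ trajectories stay at mutual angle $1/k$ through $k$ layers. Two of them disagree on about $d/k$ neurons per layer. Selecting for $\varepsilon d$ extra active neurons therefore keeps a fraction $e^{-\varepsilon^2kd}$ of them at each layer. The population lasts for $k$ layers when $\varepsilon^2k^2\lesssim1/k$. The harder direction, Theorem 3.2, shows that no other strategy does substantially better.

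### 4.3 Analysis of the Required Rank

**Theorem 4.3.** *In the model of Section 2, let $\varepsilon,u>0$.*

1. *If $m\le(1/2-\varepsilon)d$, then $R\le1$ with probability at least $1-Le^{-2\varepsilon^2d}$.*
2. *If $m=(1/2+\varepsilon)d$ and $d\ge C\varepsilon^{-5}$, then with probability at least $1-2Le^{-c\varepsilon^5d}$,*
$$\frac{c\,L\,\varepsilon^{2/3}}{\log^{5/3}(1/\varepsilon)}-1\ \le\ R\ \le\ C\,L\,\varepsilon^{2/3}+1 .$$
3. *If $0.99d\le m\le(1-\varepsilon)d$, then $R-\lfloor L/2\rfloor\in\{0,1\}$ with probability at least $1-2Le^{-\varepsilon^2d/4}$.*
4. *If $m=d$, then $|R-2L/3|\le u\sqrt L+1$ with probability at least $1-2e^{-2u^2}-Le^{-d/6}$.*

Thus, below half the width, the rank-one head expansion of [2] extends from one sample to arbitrarily many. Above half the width and at large depth, even a fully retrained head fails, and a positive fraction of the hidden layers must be expanded.

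## 5 Conclusion and Discussions on Limitations

Behind frozen Gaussian ReLU layers, the rank needed to restore the BCD sub-problem stays bounded as the number of samples grows. It is governed by the ratio $m/d$, and it should be spread over depth.

**Limitations.** The frozen weights are random rather than pretrained, and the model has no biases or skip connections. The fitting features may have very large norm, and we do not show that gradient methods find them. The lower bounds concern exact fitting of more than $(L+1)d^2$ samples and do not quantify the residual loss. A logarithmic gap remains in Theorem 4.3(2).

## A More Related Works

**Rank of adapters.** Zeng and Lee [3] show that ranks add across layers when a frozen network must imitate a target network. The works [4, 5] bound the rank of minimizers through the number of samples or the rank of a bottleneck. Our sub-problem also has a fully trained block, which makes the number of samples irrelevant. The complexity of deciding whether a ReLU network is surjective is studied in [6]. We know of no earlier result on how many corrections a frozen network needs to make its outputs full-dimensional.

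**Random ReLU networks.** The uniform estimates in [7] need expanding layers, and the large-depth result of [8] needs width far above the input dimension. Neither covers square layers. The work [9] studies the *smallest* number of active neurons in one layer. We need the *largest* number that can be sustained through many layers.

**Techniques.** We use Gordon's comparison [10], partly in exponential-moment form, an idea that appears in [12]. The potential in Section D.3 is a weighted Wills functional; see [11]. We also use the arc-cosine kernel [13], Talagrand's minoration for Bernoulli processes [14], and the sign-symmetry argument of [15, 16]. The probability $1/2$ in Section E is Cover's result on random games.

## B Proof of Propositions

A *mask* is a diagonal $0$–$1$ matrix. Almost surely, whenever nonzero masks replace the ReLUs, every preactivation is a nonzero linear functional of the input. There are finitely many masks. Hence, after a small perturbation, the input that opens a stretch can be taken strictly positive and with no zero preactivation.

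*Proof of Proposition 3.1.* Suppose $\Delta$ vanishes on a closed stretch. For each $z\in\mathbb R^d_+$, some layer of the stretch has at most $m-1$ nonzero outputs. Thus $G_\Delta(z)=B(\Delta)v$ for some $v\in\mathbb R^{m-1}$. Here $B$ belongs to a finite list of polynomial matrix functions, indexed by that layer and by the masks.

The attainable output tuples therefore lie in finitely many polynomial images of a space of dimension at most $(L+1)d^2+n(m-1)<nm$. Their union is semialgebraic of dimension below $nm$, so its closure has measure zero. ∎

*Proof of Proposition 4.1.* For each maximal stretch outside $\mathcal S$, choose an opening input as above. For an empty stretch, choose $\mathbf 1$. Let $z$ be the input chosen for the initial stretch.

Propagate $z$ forward. At a layer $j\in\mathcal S$, the incoming vector $p$ is nonnegative and nonzero, so $\langle\mathbf 1,p\rangle>0$. Set $\Delta_j=a_j\mathbf 1^\top$, with $a_j$ chosen so that $(W_j+\Delta_j)p$ is the input chosen for the next stretch.

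This trajectory has no zero preactivation, and each of its masks $D_\ell$ has at least $m$ ones. For $a=(a_j)$ near the chosen value, the network is linear near $z$, with matrix

$$M(a)=W_{\rm out}D_L(W_L+\Delta_L)\cdots D_1(W_1+\Delta_1).$$

Almost surely, $M(0)$ has rank $m$ for all such masks. Indeed, a suitable minor is a polynomial in the weights that is nonzero at partial permutation matrices. Since $M(a)$ is polynomial in $a$, it has rank $m$ on a dense set. Fix such an $a$ near the chosen value. The outputs then contain an open set and, by homogeneity, an open cone. Let $q\ne0$ lie in this cone.

Put $B_t=I+tq\mathbf 1^\top$. For large $t$, this matrix is invertible, and every $B_ty_i=y_i+t\langle\mathbf 1,y_i\rangle q$ lies in the cone. The expansion $\Delta_{\rm out}=(B_t^{-1}-I)W_{\rm out}$ has rank at most one and fits all labels. ∎

## C Proof of Theorem 4.2

Write $\hat\sigma=\sqrt{2/d}\,\sigma$. Let $\operatorname{dir}(a)=a/\|a\|$, with $\operatorname{dir}(0)=e_1$, and let $\chi(a,b)=\|\operatorname{dir}a-\operatorname{dir}b\|$. For $a\neq0$, we have $\chi(a,b)\le2\|a-b\|/\|a\|$.

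**Lemma C.1** (One pair). *Let $x,t$ be unit vectors at distance $\chi>0$, and put $\chi'=\chi(\sigma(Wx),\sigma(Wt))$. There are a constant $c_*\in(0,1)$ and a random $Y\in[0,1]$ with $\mathbb Ee^{cdY^2}\le C$ such that, on $\{Y\le c_*\}$, both images are nonzero and*

$$-C(\chi+Y)\le\log(\chi'/\chi)\le-c\chi+CY.$$

*Moreover, $\mathbb Ee^{\kappa\chi'}\le Ce^{\kappa\chi(1-c\chi)}$ for $0\le\kappa\le cd$.*

*Proof.* Put $a=\hat\sigma(Wx)$ and $b=\hat\sigma(Wt)$. Define

$$X_1=\|a\|^2,\quad X_2=\|b\|^2,\quad X_3=(X_1-X_2)/\chi,\quad X_4=\|a-b\|^2/\chi^2.$$

Each is an average of $d$ independent variables with bounded subexponential norm. By Bernstein's inequality, $Y=\min(1,\sum_j|X_j-\mathbb EX_j|)$ has the stated moment bound.

The first three means are $1,1,0$. With $\chi=2\sin(\theta/2)$, the arc-cosine formula [13] gives

$$\mathbb EX_4=1-\frac{2(\sin\theta-\theta\cos\theta)}{\pi\chi^2}.$$

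This is continuous, lies in $(0,1)$ on $(0,\pi]$, and equals $1-2\theta/(3\pi)+O(\theta^2)$. Hence $-C\chi\le\log\mathbb EX_4\le-c\chi$. The first claim now follows from the identity

$$\frac{\chi'^2}{\chi^2}=\frac{X_4-X_3^2/(\sqrt{X_1}+\sqrt{X_2})^2}{\sqrt{X_1X_2}}.$$

On $\{Y\le c_*\}$ we obtain $\chi'\le\chi(1-c\chi)+C\chi Y$. Use $C\kappa\chi Y\le cdY^2+C'\kappa^2\chi^2/d$, and absorb the last term by taking $\kappa/d$ small. The complementary event contributes at most $Ce^{2\kappa-cd}\le C$. ∎

*Proof of Theorem 4.2.* Let the stretch have $k\le c\varepsilon^{-2/3}$ layers. Choose $n_0=\lceil e^{c_4d/k}\rceil$ positive unit vectors at mutual distance at least $1/2$. A constant-weight binary code provides these for small $c_4$.

**Separation.** Fix a pair and apply Lemma C.1 at each layer, conditionally on the earlier ones. Markov's inequality gives $\sum_\ell Y_\ell^2\le c_*^2/k$, except with probability $C^ke^{-cd/k}$. In that case $\sum_\ell Y_\ell\le c_*$.

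For $\ell\le k$, let $j\le\ell$ be the last index with $\chi_j\ge1/(2k)$. Summing the lower bound of Lemma C.1 from $j$ to $\ell$ gives $\log\chi_\ell\ge\log\chi_j-C$. We have $d\ge Ck^2$, so for small $c_4$ a union bound applies. With probability at least $1-e^{-cd/k}$, all pairs stay at distance at least $c/k$ throughout the stretch.

**Selection.** Consider $n_1=\lceil e^{C_5\varepsilon^2kd}\rceil$ unit vectors $t$ at mutual distance at least $c/k$, and a fresh layer $W$. For two of them at angle $\theta$, the vectors $\operatorname{sign}(Wt)$ differ in $\mathrm{Bin}(d,\theta/\pi)$ places. Since $\varepsilon k$ is small, all pairs differ in at least $cd/k$ places, except with probability $e^{-cd/k}$.

Multiply the rows of $W$ by independent signs $\zeta_i$. This preserves both its law and these Hamming distances. Talagrand's minoration [14] states that $n_1$ vectors $v\in[-1,1]^d$ at mutual Euclidean distance at least $a$ satisfy

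$$\mathbb E\max_v\langle\zeta,v\rangle\ge c\min(a\sqrt{\log n_1},\,a^2).$$

Here $a^2=cd/k$. The right side is at least $3\varepsilon d$ if $C_5$ is large and $\varepsilon k$ is small. By bounded differences, the maximum is at least $2\varepsilon d$, except with probability $e^{-\varepsilon^2d/2}$. So some member of the group activates at least $(1/2+\varepsilon)d$ neurons, except with probability $2e^{-c\varepsilon^2d}$.

**Iteration.** At each layer, as long as separation has held, split the surviving trajectories into groups of size $n_1$. Keep one successful member from each group that has one. By Markov's inequality, at least half of the groups succeed, except with probability $4e^{-c\varepsilon^2d}$.

The population thus shrinks by a factor of at most $4n_1$ per layer. Since $\varepsilon^2k^3$ and $k^2/d$ are small, $(4n_1)^k\le n_0$, and some trajectory survives. The failure probabilities sum to at most $e^{-c\varepsilon^5d}$. ∎

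## D Proof of Theorem 3.2

We examine $2k$ layers. The first $k$ prevent any trajectory from changing its norm much afterwards. Over the last $k$, a potential function shows that no trajectory keeps enough neurons active. Throughout, $\varepsilon$ is small and $d\ge C\varepsilon^{-5}$. For a small constant $c_2$ chosen at the end, put

$$\eta=c_2\big(\varepsilon/\log(1/\varepsilon)\big)^{2/3},\qquad k=\lceil4\log(1/\varepsilon)/\eta\rceil.$$

We take $\varepsilon_0$ small enough that $\varepsilon\le\eta\le1/10$.

### D.1 Gaussian Comparison

Gordon's theorem [10] gives the following. For countable families $t_i,q_i\in\mathbb R^d$ and $\psi_i\in\mathbb R$, and an independent $\gamma\sim N(0,1)$,

$$\sup_i\big[\psi_i-\|Wt_i+q_i\|+\gamma\|t_i\|\big]\ \preceq\ \sup_i\big[\psi_i-\big\|\,\|t_i\|g+q_i\big\|+\langle h,t_i\rangle\big] \tag{3}$$

in the stochastic order. To check its hypotheses, write each norm as a maximum over unit vectors $u$. The covariances of $\langle u,Wt\rangle+\gamma\|t\|$ and of $\|t\|\langle u,g\rangle+\langle h,t\rangle$ differ by $(1-\langle u,u'\rangle)(\|t\|\|t'\|-\langle t,t'\rangle)$. This is nonnegative and vanishes when $t=t'$. By continuity, (3) also applies to the uncountable families below.

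Restricting to $\gamma\ge0$ gives, for a set $T$ of unit vectors and any set $\mathcal Y$,

$$\mathbb P(WT\cap\mathcal Y\ne\emptyset)\le2\,\mathbb P\big(\operatorname{dist}(g,\mathcal Y)\le\sup_{t\in T}\langle h,t\rangle\big). \tag{4}$$

### D.2 Stability of Norms

**Lemma D.1.** *Let $0<\delta<1$. With probability at least $1-(C/\delta)e^{-c\delta^2d}$, every $y$ with $\sigma(y)\ne0$ and $\Gamma:=\langle h,\operatorname{dir}\sigma(y)\rangle\ge0$ satisfies*

$$\|y-g\|^2\ge\Gamma^2+c_3\Gamma^3/\sqrt d-\delta d.$$

*Proof.* Let $v=\operatorname{dir}\sigma(y)$ have support $I$. Put $\alpha=\langle g,v\rangle$ and $N=\sum_{i\in I}\sigma(-g_i)^2$. Since $y_i\le0$ outside $I$, and $y$ is proportional to $v$ on $I$,

$$\|y-g\|^2\ge\|\sigma(g)\|^2+N-\alpha^2.$$

Choose $\theta\in[0,\pi]$ with $(\alpha,\Gamma)=\sqrt{\alpha^2+\Gamma^2}\,(\cos\theta,\sin\theta)$, and set $f=g\cos\theta+h\sin\theta$. Then

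$$\alpha^2+\Gamma^2=\langle f,v\rangle^2\le\sum_{i\in I}\sigma(f_i)^2\le N+\sum_{i=1}^d\big(\sigma(f_i)^2-\sigma(-g_i)^2\big)_+.$$

Hence $\|y-g\|^2\ge\Gamma^2+\sum_i\xi_i(\theta)$, where $\xi_i(\theta)=\sigma(g_i)^2-(\sigma(f_i)^2-\sigma(-g_i)^2)_+$.

For fixed $\theta$, we have $\mathbb E\xi_i(\theta)=\mathbb E\min(\sigma(f_i),\sigma(-g_i))^2\ge c\theta^3$. The last bound follows by integrating over the middle third of the planar wedge $\{g_i<0<f_i\}$, which has angle $\theta$.

Both $|\xi_i|$ and its Lipschitz constant in $\theta$ are at most $g_i^2+h_i^2$. By Bernstein's inequality on a grid of $C/\delta$ angles, with the stated probability, $\|g\|^2+\|h\|^2\le3d$ and $\sum_i\xi_i(\theta)\ge(c\theta^3-\delta)d$ for all $\theta$. Finally, $\theta\ge\sin\theta\ge\Gamma/\sqrt{3d}$. ∎

Let $T_0$ be the set of nonnegative unit vectors. Let $T_\ell$ be the set of directions of the nonzero vectors in $\sigma(W_\ell T_{\ell-1})$.

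**Lemma D.2.** *There is a universal $\Lambda$ such that the following holds with probability at least $1-Ck^4e^{-cd/k^6}$. Every trajectory $t\mapsto\hat\sigma(W_\ell t)$, $\ell=k+1,\dots,2k$, that starts in $T_k$ stays in $\mathcal A=\{t:\Lambda^{-1}\le\|t\|\le\Lambda\}$.*

*Proof.* Assume $c_3\le1$, and put $K=6/c_3$, $b_\ell=2K/(\ell+K)$ and $\delta=c_3/(13k^3)$. For $\ell<2k$, we have $b_{\ell+1}\ge1/k$ and $b_\ell^2-b_{\ell+1}^2\le3b_{\ell+1}^3/K$. Hence

$$b_{\ell+1}^2+c_3b_{\ell+1}^3-\delta>(b_\ell+\delta)^2. \tag{5}$$

We show by induction that $\mathbb P_h(\sup_{t\in T_\ell}\langle h,t\rangle>b_\ell\sqrt d)\le1/2$. This holds at $\ell=0$ because $b_0=2$. Given the claim at $\ell$, Gaussian concentration bounds the supremum by $(b_\ell+\delta)\sqrt d$, except with probability $e^{-\delta^2d/2}$.

Apply (4), conditionally on $h'$, to

$$\mathcal Y=\{y:\sigma(y)\ne0,\ \langle h',\operatorname{dir}\sigma(y)\rangle\ge b_{\ell+1}\sqrt d\}.$$

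By Lemma D.1 and (5), the set $W_{\ell+1}T_\ell$ meets $\mathcal Y$ with probability at most $(C/\delta)e^{-c\delta^2d}$, jointly over $W_{\ell+1}$ and $h'$. By Markov's inequality, the claim at $\ell+1$ fails with at most twice this probability.

Next apply (4) to $\mathcal Y=\{y:|\|\sigma(y)\|-\sqrt{d/2}|\ge(b_\ell+3\delta)\sqrt d\}$. Since $\|\sigma(\cdot)\|$ is 1-Lipschitz, $\operatorname{dist}(g,\mathcal Y)\ge(b_\ell+2\delta)\sqrt d$, except with probability $Ce^{-c\delta^2d}$. So for $k\le\ell<2k$, layer $\ell+1$ multiplies all reachable norms by a factor in $[1-C/k,1+C/k]$. The product of $k$ such factors lies in $[\Lambda^{-1},\Lambda]$. ∎

### D.3 A Potential for the Surviving Trajectories

**Lemma D.3.** *Let $v\in\mathbb R^d$ have independent symmetric coordinates. Put $a=(1-2\eta)\sqrt{d/2}$ and*

$$F(v)=\mathbb E_h\sup_{b\in\mathbb R^d}\exp\Big(\langle h,\sigma(v+b)\rangle-\tfrac12\|\sigma(v+b)\|^2-a\|b\|\Big).$$

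*Then $(\mathbb EF(v)^2)^{1/2}\le(6/\eta)e^{13\eta^2d}$.*

*Proof.* For a scalar $w$ and $\tau>0$, define

$$J_\tau(w)=\frac1{\sqrt{2\pi}}\int\sup_{b\in\mathbb R}\exp\Big(-\frac{(x-\sigma(w+b))^2}2-\frac{b^2}{2\tau}\Big)dx\ \ge1.$$

Let $\varphi$ and $\bar\Phi$ be the Gaussian density and upper tail. For $w\ge0$, put $\rho=\sqrt{1+\tau}$ and $z=w/\tau$. Maximizing over $b$ gives

$$J_\tau(w)=\rho-\rho\bar\Phi(\rho z)+e^{-\tau z^2/2}\bar\Phi(z),\qquad J_\tau(-w)=1+(\rho-1)\bar\Phi((\rho+1)z).$$

The maximizer changes branch at $x=-z$ in the first formula and at $x=(\rho+1)z$ in the second.

The function $f(z)=J_\tau(w)+J_\tau(-w)-1-\rho$ vanishes at $0$ and at $\infty$. Its derivative is

$$f'(z)=\tau\varphi(\rho z)\Big[\int_0^\infty ue^{-zu-u^2/2}du-e^{-(2\rho+1)z^2/2}\Big].$$

The logarithm of the ratio of the two terms in brackets is convex and vanishes at $z=0$. So $f'$ can change sign only from negative to positive, and therefore $f\le0$.

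It follows that $J_\tau\in[1,\rho]$, where $J_\tau^2\le(1+\rho)J_\tau-\rho$. By symmetry, $\mathbb EJ_\tau(v_i)^2\le(1+\rho^2)/2=1+\tau/2$.

Let $\tau_j=j/d$. If $\|b\|/a\in[\tau_{j-1},\tau_j]$, then $a\|b\|\ge\|b\|^2/(2\tau_j)+a^2\tau_{j-1}/2$. Hence

$$F(v)\le\sum_{j\ge1}e^{-a^2\tau_{j-1}/2}\prod_iJ_{\tau_j}(v_i).$$

With $u_j=\tau_j/2$, the triangle inequality in $L^2$ gives

$$\|F\|_2\le e^{1/4}\sum_{j\ge1}\exp\Big(\tfrac d2\big[\log(1+u_j)-(1-4\eta)u_j\big]\Big).$$

Now use $\log(1+u)-(1-5\eta)u\le25\eta^2$ and $\sum_{j\ge1}e^{-\eta j/4}\le4/\eta$. ∎

Fix small constants $c_0,c_1$ with $3c_1^2\le c_0$. For $\nu\in(0,1]$, set

$$\beta=\frac{4\nu\Lambda\sqrt d}{\varepsilon\eta},\qquad\kappa=\nu c_0d,\qquad\lambda=\nu c_1\sqrt\eta.$$

Our assumptions give $\beta\le d$. For $U\subseteq\mathcal A$ and a unit vector $x$, define

$$Z_\nu(U,x)=\mathbb E_h\sup_{t\in U}\exp\Big(\beta\langle h,t\rangle-\tfrac12\beta^2\|t\|^2+\kappa\chi(t,x)\Big).$$

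This is at least $1$ when $U\neq\emptyset$, and we set it to $0$ otherwise.

Let $\mathcal Y$ be the set of $y$ that have at least $(1/2+\varepsilon)d$ positive entries and satisfy $\hat\sigma(y)\in\mathcal A$. One layer maps $(U,x)$ to

$$U'=\hat\sigma(WU\cap\mathcal Y),\qquad x'=\operatorname{dir}\sigma(Wx).$$

Let $E$ be the event that at most $(1+\varepsilon)d/2$ entries of $Wx$ exceed $-\varepsilon$. Hoeffding's inequality gives $\mathbb P(E^c)\le e^{-\varepsilon^2d/50}$.

**Lemma D.4** (Descent of one layer). *We have*

$$\mathbb E\big[1_E\,Z_\nu(U',x')\big]\le\exp\big(C\eta^2d-\lambda\varepsilon d/2\big)\,Z_{(1-\eta)\nu}(U,x).$$

*Proof.* **Step 1: Removing $W$.** Condition on $g_0=Wx$ and on the Gaussian vector $h'$ that defines $Z_\nu(U',x')$. Put $\mu=(1-\eta)\beta$ and

$$\Psi(y)=\beta\langle h',\hat\sigma(y)\rangle-\tfrac12\beta^2\|\hat\sigma(y)\|^2+\kappa\chi(\hat\sigma(y),x'),\qquad\Psi^\mu(p)=\sup_{y\in\mathcal Y}\big[\Psi(y)-\mu\|y-p\|\big].$$

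Write $t=\langle t,x\rangle x+t_\perp$. Then $Wt=\langle t,x\rangle g_0+Wt_\perp$, and $Wt_\perp$ is independent of $g_0$. Apply (3) to the family indexed by $(t,y)\in U\times\mathcal Y$, with

$$t_i=\mu t_\perp,\qquad q_i=\mu(\langle t,x\rangle g_0-y),\qquad\psi_i=\Psi(y)-\tfrac12\mu^2\|t_\perp\|^2.$$

Take exponential moments. On the left, choose $y=Wt$ and use $\mathbb E_\gamma e^{\mu\gamma\|t_\perp\|-\mu^2\|t_\perp\|^2/2}=1$. This yields

$$\mathbb E\sup_{t\in U:\,Wt\in\mathcal Y}e^{\Psi(Wt)}\le\mathbb E\sup_{t\in U}\exp\Big(\mu\langle h,t_\perp\rangle-\tfrac12\mu^2\|t_\perp\|^2+\Psi^\mu\big(\langle t,x\rangle g_0+\|t_\perp\|g\big)\Big).$$

Replacing $t_\perp$ by $t$ in the first two terms multiplies each candidate by an independent factor of mean one. This can only increase the expected supremum.

Write $g_\theta=g_0\cos\theta+g\sin\theta$ and $\chi_\theta=2\sin(\theta/2)$. The left side of the lemma is then at most $Z_{(1-\eta)\nu}(U,x)$ times

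$$\mathbb E\Big[1_E\sup_{r\in[1/\Lambda,\Lambda],\ \theta\in[0,\pi]}\exp\big(\Psi^\mu(rg_\theta)-(1-\eta)\kappa\chi_\theta\big)\Big]. \tag{6}$$

The function $\Psi^\mu$ is $\mu$-Lipschitz and $\mu\le d$. We may therefore restrict $(r,\theta)$ to a grid of mesh $d^{-3}$, with $\theta>0$ and at most $d^7$ points. This costs a factor $Q=\exp(1+(\|g_0\|+\|g\|)/d)$, which satisfies $\|Q\|_6\le C$.

**Step 2: Using the active neurons.** Fix a grid point. Put $p=rg_\theta$, $\chi'=\chi(\sigma(g_\theta),x')$ and

$$V=\sum_i\big(1\{g_{\theta,i}>-\varepsilon\}-1\{g_{0,i}>-\varepsilon\}\big).$$

If $y_i>0$, then $g_{\theta,i}>-\varepsilon$ or $|y_i-p_i|\ge\varepsilon/\Lambda$. So on $E$, every $y\in\mathcal Y$ satisfies

$$0\le-\frac{\varepsilon d}2+V+\frac{\Lambda\sqrt d}{\varepsilon}\|y-p\|,\qquad\chi(\hat\sigma(y),x')\le\chi'+2\Lambda\sqrt{2/d}\,\|y-p\|.$$

Multiply these by $\lambda$ and $\kappa$, respectively. The total coefficient of $\|y-p\|$ is at most $4\nu\Lambda\sqrt d/\varepsilon=\eta\beta$. Substituting $b=\beta\sqrt{2/d}\,(y-p)$ gives, on $E$,

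$$\mathbb E_{h'}e^{\Psi^\mu(p)}\le e^{-\lambda\varepsilon d/2}\,e^{\lambda V}\,e^{\kappa\chi'}\,F\big(\beta\sqrt{2/d}\,p\big).$$

**Step 3: Taking moments.** The summands of $V$ are independent, symmetric and take values in $\{0,\pm1\}$. By Rice's formula, the process $\theta\mapsto g_{\theta,i}$ crosses any fixed level at most $\theta/\pi$ times on $[0,\theta]$ in expectation. Each summand is thus nonzero with probability at most $\theta/\pi\le\chi_\theta/2$. Consequently,

$$\|e^{\lambda V}\|_6\le e^{3\lambda^2d\chi_\theta}\le e^{\eta\kappa\chi_\theta}.$$

Lemma C.1 gives

$$\|e^{\kappa\chi'}\|_6\le Ce^{\kappa\chi_\theta(1-c\chi_\theta)}\le Ce^{(1-2\eta)\kappa\chi_\theta+C\eta^2d}.$$

Apply Hölder's inequality with exponents $2,6,6,6$ to $F$, $e^{\lambda V}$, $e^{\kappa\chi'}$ and $Q$, and use Lemma D.3. The terms in $\chi_\theta$ cancel. Hence (6) is at most $Cd^7\eta^{-1}\exp(C\eta^2d-\lambda\varepsilon d/2)$. Since $\eta^2d\ge d^{3/5}$, the prefactor can be absorbed. ∎

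*Proof of Theorem 3.2.* Condition on the first $k$ layers. Start from $U_0=T_k$ and $x_0=e_1$. Define $(U_j,x_j)$ and $E_j$ through the next $k$ layers as above. On the event of Lemma D.2, if the $2k$ layers form an open stretch, then $U_k\ne\emptyset$.

Put $\nu_j=(1-\eta)^{k-j}$. Then $\nu_0\le\varepsilon^4$ and $\sum_{j=1}^k\nu_j\ge1/(2\eta)$. The set $U_0$ consists of unit vectors, and $\mathbb Ee^{\beta\|h\|}\le e^{\beta\sqrt d+\beta^2/2}$. Therefore

$$\log Z_{\nu_0}(U_0,x_0)\le\varepsilon^4\big(2+4\Lambda/(\varepsilon\eta)\big)d\le\eta d.$$

Iterating Lemma D.4 gives

$$\mathbb P\Big(U_k\ne\emptyset,\ \bigcap_jE_j\Big)\le\exp\Big(\eta d+C\eta^2kd-\frac{c_1\varepsilon d}{4\sqrt\eta}\Big).$$

We have $\eta^2k\le5\eta\log(1/\varepsilon)$ and $\varepsilon/\sqrt\eta=c_2^{-3/2}\eta\log(1/\varepsilon)$. For small $c_2$, the bound is at most $e^{-\eta d}$. The total failure probability is thus at most

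$$e^{-\eta d}+ke^{-\varepsilon^2d/50}+Ck^4e^{-cd/k^6}\le e^{-c\varepsilon^5d}.$$

Finally, $2k\le C\varepsilon^{-2/3}\log^{5/3}(1/\varepsilon)$, and any stretch that contains a closed stretch is closed. ∎

## E Proof of Theorem 4.3

By (2), it suffices to estimate $s$.

**Part 1.** Follow the input $\mathbf 1$. As long as it is nonzero, each layer has $\mathrm{Bin}(d,1/2)$ active neurons. Hoeffding's inequality and a union bound show that the whole network is open with the stated probability. Then $s=0$.

**Part 2.** Suppose $\varepsilon\le\varepsilon_0$. For the lower bound, cut the network into disjoint stretches of the length in Theorem 3.2. All are closed with the stated probability, so each needs an expansion. For the upper bound, expand every $(k+1)$-th layer with $k=\lfloor c\varepsilon^{-2/3}\rfloor$, and apply Theorem 4.2 to the remaining stretches. For $\varepsilon>\varepsilon_0$, use Theorem 3.2 at $\varepsilon_0$ and the bound $s\le L$.

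**Parts 3 and 4.** Schläfli's formula says that $N$ linear functionals on $\mathbb R^d$ attain at most $2\sum_{j<d}\binom{N-1}{j}$ strict sign vectors, with equality in general position. If all sign vectors are equally likely to be attained, each one is attained with probability at most $\mathbb P(\mathrm{Bin}(N-1,1/2)\le d-1)$. Equality again holds in general position.

For one layer, take the $d$ coordinates of $z$ and the first $m$ coordinates of $W_1z$. Negating columns and rows of $W_1$ shows that all sign vectors are equally likely. So the layer is open with probability at least $\mathbb P(\mathrm{Bin}(d+m-1,1/2)\le d-1)$. For $m\le(1-\varepsilon)d$, this is at least $1-e^{-\varepsilon^2d/4}$. For $m=d$, the layer is open with probability exactly $1/2$.

For two layers, fix a mask $D$ and take the $3d$ coordinates of $z$, $W_1z$ and $W_2DW_1z$. The same symmetry holds, where negating a row of $W_1$ is paired with negating the matching column of $W_2$. Each activation pattern is therefore attained with probability at most

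$$\mathbb P(\mathrm{Bin}(3d-1,1/2)\le d-1)\le e^{-d/6}.$$

For $m\ge0.99d$, at most $e^{0.113d}$ patterns have $m$ active neurons in both layers. Two adjacent layers are then open with probability at most $e^{-d/20}$. For $m=d$ there is only one such pattern, and the bound is $e^{-d/6}$.

In Part 3, with the stated probability, every single layer is open and every adjacent pair is closed. Hence $s=\lfloor L/2\rfloor$.

In Part 4, except with probability $Le^{-d/6}$, every adjacent pair is closed. Then $L-s$ equals $X$, the largest number of pairwise nonadjacent open layers. Layers are open independently with probability $1/2$, and greedy selection from left to right attains $X$. It selects layer $\ell$ with probability $p_\ell=(1-p_{\ell-1})/2$, where $p_0=0$. Summing gives $0\le\mathbb EX-L/3\le1/6$. Changing one layer changes $X$ by at most one, so $|X-\mathbb EX|\le u\sqrt L$ except with probability $2e^{-2u^2}$. Together with (2), this gives $|R-2L/3|\le u\sqrt L+1$. ∎
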